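# A SHORT PROOF THAT MINIMAL DELAYING ALTERNATIVES SUFFICE FOR THE MULTIPLE RESOURCE-CONSTRAINED PROJECT SCHEDULING PROBLEM

Claude

*Autonomous unpublished manuscript*

In this paper a short proof is given of the theorem of Demeulemeester and Herroelen (1992) that their branch-and-bound procedure needs only minimal delaying alternatives. The setting is theirs: nonpreemptive activities, finish-start precedence relations, and constant resource requirements and availabilities. The activities are listed by their start times in an arbitrary feasible schedule, and resources are allocated greedily in list order at every decision point. The resulting delays are minimal by construction, and one chain of inequalities shows that no activity starts later than in the given schedule. The same argument proves their cutset dominance theorem. Their two remaining theorems follow from a single interchange, and the four rules are shown to be valid together in a depth-first search with any valid lower bound. Their left-shift rule, which is not one of their theorems, is not treated.

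(PROJECT SCHEDULING—RESOURCE CONSTRAINTS; BRANCH-AND-BOUND; LIST SCHEDULING)

## 1. Introduction

The problem considered here is that of completing a project as early as possible when its activities compete for several renewable resources. Each activity must wait for its predecessors, runs without interruption, and holds a fixed amount of each resource while it runs. The supply of each resource does not vary over time.

Enumerative procedures for this problem include those of Schrage (1970), Stinson et al. (1978) and Christofides et al. (1987). Demeulemeester and Herroelen (1992), henceforth DH, advance from one completion time to the next and branch whenever the activities that could run need more resources than are available. Each branch delays some of these activities, possibly including ones already started. Their central result, Theorem 3 of DH, states that only inclusion-minimal sets need to be delayed. They prove it by repeatedly modifying a path in a larger search tree. Hartmann and Drexl (1998) compare this branching scheme with its competitors in the multi-mode setting, and Sprecher and Drexl (1999) show that the procedure can generate schedules that are not semi-active. Related branching schemes for projects with time lags appear in De Reyck and Herroelen (1998), Fest et al. (1998) and Neumann et al. (2003).

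Our proof borrows a standard idea from serial schedule generation: list the activities by their start times in a target schedule and argue along the list (see Kolisch 1996 and, for a recent use, Cohen et al. 2026). The serial scheme may leave an activity waiting although resources are free for it, so its delays need not be minimal. The parallel scheme never does this, but it can miss every optimal schedule (Kolisch 1996). Our observation is that a greedy rule which may also withdraw started activities, as the DH procedure may, has both properties: its delays are minimal, and it keeps up with the target schedule. We know of no earlier proof of the theorem along these lines.

The aim of this paper is to present that proof in self-contained form. The search process and the theorems are set out in §2, where Theorem 1 is the main result. §3 compares the argument with earlier ones, and §4 gives our conclusions. All proofs are in Appendix 1.

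## 2. A List Rule for the Branch-and-Bound Procedure

A schedule gives each activity $i=1,\dots,n$ a start time $s_i\ge 0$ and a finish time $f_i=s_i+d_i$. Activity $i$ is *in process* at time $t$ if $s_i\le t<f_i$. The problem is

$$\min f_n \tag{1}$$

subject to

$$f_i\le s_j,\qquad (i,j)\in H, \tag{2}$$

$$\sum_{i:\ s_i\le t<f_i} r_{ik}\le b_k,\qquad t\ge 0,\quad k=1,\dots,K, \tag{3}$$

where

- $d_i\ge0$ is the duration of activity $i$,
- $H$ is the acyclic set of precedence relations,
- $b_k$ is the availability of resource $k$,
- $r_{ik}$, with $0\le r_{ik}\le b_k$, is the requirement of activity $i$ for resource $k$.

Activities 1 and $n$ are dummies that precede and follow all others, so $f_n$ is the *length* of the schedule. An activity of zero duration is never in process, and we set its requirements to zero. For integer times, (3) is the period-by-period constraint of DH.

A set of activities *fits* if its total requirement for each resource $k$ is at most $b_k$. Subsets of a fitting set also fit. The following is immediate from (2) and (3).

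> **(A)** In a feasible schedule, the activities in process at the start time of $i$ include no predecessor of $i$, and they fit together with $i$.

### 2.1. *The Search Process*

A node of the search tree consists of a *decision point* $m$ and a *partial schedule*, which assigns times to some of the activities. Each scheduled activity is either *finished* or *in progress*. At the root, $m=0$ and nothing is scheduled. The *candidates* at a node are the unfinished activities whose predecessors are all finished. They comprise the activities in progress and certain unscheduled activities, which are called *eligible*.

A *move* from a node *retains* a nonempty fitting set $R$ of candidates and *delays* the other candidates.

- A retained activity keeps its times if it is in progress, and starts at $m$ otherwise.
- A delayed activity becomes or remains unscheduled, and any work done on it is discarded.
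- The move *ends* at $m'=\min_{i\in R}f_i$, the decision point of the new node. There the members of $R$ with $f_i=m'$ are finished, and the other members are in progress.

Every move finishes an activity, and a move exists as long as some activity is unfinished. A complete schedule is therefore reached after at most $n$ moves. It is feasible, because only candidates are started and the activities in process at any one time were retained in the same move.

The set of delayed candidates is the *delaying alternative* of the move. It is *minimal* if none of its members fits together with $R$. This is the same as being inclusion-minimal among the sets whose delay leaves a fitting set. If the candidates all fit, there is no resource conflict and the only minimal alternative is the empty one.

These are the moves of DH, whose nodes we view in their Step 2, before the eligible activities are started. They record a delay by adding precedence relations from an earliest finishing member of $R$ to the delayed activities. That member is finished at $m'$, and finished activities are never delayed. The added relations thus have no effect beyond holding the delayed activities back until $m'$, and we omit them.

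Now let $G$ be any feasible schedule, with times $s_i^*$ and $f_i^*$. List the activities by nondecreasing $s_i^*$, breaking ties so that predecessors come first. The *list rule* for $G$ makes the following move at every node.

> *Go through the candidates in list order. Retain each one that fits together with those already retained, and delay the others.*

The first candidate is always retained, and no delayed activity fits together with the retained set. Hence the list rule uses only minimal delaying alternatives. Since predecessors come first in the list, it also has the following property.

> **(B)** An unfinished activity $i$ is retained if the unfinished activities ahead of it in the list include no predecessor of $i$ and fit together with $i$.

**THEOREM 1.** *For every feasible schedule $G$, the list rule leads from the root to a schedule with $s_i\le s_i^*$ for all $i$. In particular, minimal delaying alternatives suffice to reach an optimal schedule.*

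PROOF. Given in Appendix 1.

This establishes Theorem 3 of DH, for the project length and equally for any objective that is nondecreasing in the finish times. The next theorem extends the argument to an arbitrary node, whether or not it was reached by minimal alternatives. We write $m_u$ for the decision point of node $u$.

**THEOREM 2.** *Let $u$ be a node, $G$ a feasible schedule and $m\ge m_u$. Suppose that every activity $j$ with $s_j^*<m$ is scheduled at $u$, with a finish time of at most $\max\{m,f_j^*\}$. Then the list rule for $G$ leads from $u$ to a schedule with $f_j\le\max\{m,f_j^*\}$ for all $j$.*

PROOF. Given in Appendix 1.

Call a feasible schedule a *continuation* of node $v$ if the activities finished at $v$ keep their times in it, and every other activity either starts at $m_v$ or later, or is in progress at $v$ and keeps its times. Every complete schedule generated below $v$ is a continuation of $v$. Every continuation has length at least $m_v$, because $m_v$ is zero or the finish time of a finished activity.

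Theorem 2 applies to each continuation $G$ of $v$, with $u=v$ and $m=m_v$. Consequently, *the least length $z(v)$ of a continuation of $v$ is attained below $v$ using only minimal delaying alternatives.* Nothing is lost, at any node, by discarding the other alternatives.

The *cutset* of a node is the set of unscheduled activities whose predecessors are all scheduled.

**THEOREM 3.** *Nodes with the same cutset have the same scheduled activities. Let $u$ and $v$ be two such nodes with $m_u\le m_v$. Suppose that each activity in progress at $u$ has a finish time there of at most the larger of $m_v$ and its finish time at $v$. Then $z(u)\le z(v)$.*

PROOF. Given in Appendix 1.

This is the cutset dominance rule, Theorem 4 of DH. It permits the search to discard $v$ once $u$ has been explored.

**THEOREM 4.** *Let $v$ be a node with no activity in progress, $Q$ a fitting set of eligible activities, and $i$ a longest member of $Q$. Suppose that no unscheduled activity outside $Q$ can overlap $i$: in every continuation, it finishes by the start of $i$ or starts no earlier than the finish of $i$. Then some continuation of length $z(v)$ starts all of $Q$ at $m_v$, and all other unscheduled activities at $m_v+d_i$ or later.*

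PROOF. Given in Appendix 1.

The cases $Q=\{i\}$ and $Q=\{i,j\}$ give Theorems 1 and 2 of DH. The proof is their interchange argument, carried out once for both cases.

### 2.2. *The Branch-and-Bound Algorithm*

The rules can be combined in a depth-first search. Begin at the root with $T=\infty$, and treat each node $v$ as follows. Any application of Steps 2 and 3 may be skipped, as may the selection of a set $Q$ in Step 4.

*Step* 1. If all activities are finished, set $T=\min\{T,f_n\}$ and backtrack.

*Step* 2. If a lower bound on $z(v)$ is at least $T$, backtrack.

*Step* 3. If the hypotheses of Theorem 3 hold for $v$ and a node $u$ from which the search has already backtracked, backtrack.

*Step* 4. If a set $Q$ selected on the current path still has unfinished members, use that set. Otherwise select a set $Q$ as in Theorem 4, going to Step 5 if none is selected. Make the move that retains exactly the unfinished members of $Q$, search the resulting node, and backtrack.

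*Step* 5. Search the nodes given by all minimal delaying alternatives, in any order, and backtrack.

**THEOREM 5.** *When this search backtracks from the root, $T$ is the optimal project length.*

PROOF. Given in Appendix 1.

### 2.3. *Numerical Example*

Take one resource with availability 2. Activities 2, 3, 4, 5 have durations 1, 1, 3, 3 and requirements 1, 2, 1, 1. Apart from those involving the dummies 1 and 6, the precedence relations are $(2,3)$ and $(3,4)$. The schedule $G$ with $s_2^*=0$, $s_3^*=1$ and $s_4^*=s_5^*=2$ has the critical path length 5, and its list is $1,2,\dots,6$. Table 1 shows the moves of the list rule, omitting those for the dummies.

TABLE 1. *Moves of the List Rule*

| Decision point | Candidates | Retained | Delayed | End of move |
|---|---|---|---|---|
| 0 | 2, 5 | 2, 5 | none | 1 |
| 1 | 3, 5 | 3 | 5 | 2 |
| 2 | 4, 5 | 4, 5 | none | 5 |

Minimality forces activity 5 to start at time 0, although $G$ leaves it waiting. This does no harm, because it gives way at time 1 to activity 3, which is ahead of it in the list. Had activity 5 been allowed to finish, the project length would have been 7.

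## 3. Comparison with Earlier Proofs

DH begin with a path to an optimal schedule in the tree of all delaying alternatives. They remove one activity from the first nonminimal alternative on this path and distinguish two cases, according to whether the next decision point changes. In one case a new schedule has to be constructed. The operation is then iterated, first within the node and then over the levels of the tree. Both cases use, without proof, the assertion that a schedule feasible for the precedence relations of a node can be found by branching from that node. Their proof of the cutset rule joins parts of two schedules, checks the feasibility of the result, and relies on a similar assertion.

Another argument is familiar from the literature on time lags (see Neumann et al. 2003). It selects the member of a conflict set that finishes first in the target schedule, and extracts a minimal alternative from the members that start once it has finished. In the DH tree, however, the activity that the delayed ones wait for is dictated by the partial schedule. The target schedule need not obey the added precedence relations. To use this argument there, one must also carry an invariant on times from node to node, in the spirit of the release dates of Fest et al. (1998).

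In the proof of Theorem 1, a single sorting fixes every decision in advance. No alternative is reduced to a minimal one, no schedule is modified, and no cases are distinguished. Nor is it assumed that the larger tree contains an optimal schedule. The whole proof is the chain of inequalities (4) below, which connects (A) with (B). The cutset rule follows from the same chain with a maximum in its last term.

## 4. Conclusions

Minimal delaying alternatives suffice because a greedy list rule produces no others, and under that rule an activity can be held up only by activities ahead of it in the list. This gives short proofs of the branching and cutset theorems of DH under their original assumptions. With one interchange it yields all four of their theorems, and it shows that the four rules may be used together.

The DH implementation also employs a left-shift rule and the critical sequence bound of Stinson et al. (1978), both adopted from earlier work. We have not analysed either. Theorem 5 admits any valid lower bound on $z(v)$, but it makes no claim about adding the left-shift rule.

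## Appendix 1

**PROOF OF THEOREM 1.** Suppose not, and let $i$ be the first activity in the list whose final start time satisfies $s_i>s_i^*$. Since $s_i>0$, the move that last started $i$ was not the first move. The move just before it ended at $s_i$ and did not retain $i$. Every activity $j$ ahead of $i$ that was unfinished when this earlier move was made satisfies

$$s_j^*\ \le\ s_i^*\ <\ s_i\ \le\ f_j\ \le\ f_j^*. \tag{4}$$

Here the first inequality is the list order, the third holds because $j$ cannot finish before the move ends, and the other two follow from the choice of $i$. Thus all these activities are in process in $G$ at time $s_i^*$. By (A), they include no predecessor of $i$ and fit together with $i$. By (B), the move retained $i$, a contradiction. ∎

**PROOF OF THEOREM 2.** The activities with $s_j^*<m$ form an initial segment of the list. Those unfinished at $u$ are in progress there, so they fit and their predecessors are finished. By (B) they are retained until they finish. The whole segment therefore keeps its times and satisfies the claim.

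Suppose the claim fails, and let $i$ be the first activity in the list for which it does. Then $s_i>s_i^*\ge m\ge m_u$, so $i$ was last started by a move later than the one made at $u$. The move just before it was made by the list rule, ended at $s_i$, and did not retain $i$. Every activity $j$ ahead of $i$ that was unfinished when this earlier move was made satisfies

$$s_j^*\le s_i^*<s_i\le f_j\le\max\{m,f_j^*\}.$$

Since $m\le s_i^*$, the maximum must be $f_j^*$. This is (4), and (A) and (B) again show that the move retained $i$, a contradiction. ∎

**PROOF OF THEOREM 3.** The predecessors of a scheduled activity are finished. Hence the unscheduled activities are exactly the members of the cutset and their direct and indirect successors. This proves the first assertion.

Let $G$ be a continuation of $v$ of length $z(v)$. An activity $j$ with $s_j^*<m_v$ is scheduled at $v$ with finish time $f_j^*$. At $u$ it is therefore either finished, by time $m_u\le m_v$, or in progress with a finish time of at most $\max\{m_v,f_j^*\}$. Theorem 2 with $m=m_v$ gives $z(u)\le\max\{m_v,f_n^*\}=z(v)$. ∎

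**PROOF OF THEOREM 4.** Let $G$ be a continuation of length $z(v)$. All unscheduled activities start at $m_v$ or later in $G$. Let $J$ consist of those outside $Q$ that finish by $s_i^*$, and let $L$ consist of the others outside $Q$. By hypothesis, the members of $L$ start at $f_i^*$ or later.

Start $Q$ at $m_v$, postpone $J$ by $d_i$, and change nothing else. The finished activities, $Q$, $J$ and $L$ now lie in the consecutive intervals

$$[0,m_v],\qquad [m_v,m_v+d_i],\qquad [m_v+d_i,f_i^*],\qquad [f_i^*,z(v)].$$

The resource constraints hold, because $Q$ fits and each other group runs as in $G$, up to a translation. A precedence relation could fail only if it enters $Q$ or leaves $J$. Those entering $Q$ come from finished activities. Those leaving $J$ end in $L$, since finished and eligible activities have no unscheduled predecessors. Both kinds are satisfied, so the new schedule is the required continuation. ∎

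**PROOF OF THEOREM 5.** We show that $T\le z(v)$ whenever the search backtracks from a node $v$, by induction on the order of backtracking. Note that $T$ never increases. The claim is immediate in Steps 1 and 2. In Step 3, induction and Theorem 3 give $T\le z(u)\le z(v)$.

In Steps 4 and 5 it suffices to find a searched child $w$ with $z(w)\le z(v)$. In Step 5 there is one, because $z(v)$ is attained below $v$ by minimal alternatives. In Step 4, let $v_0$ be the node at which $Q$ was selected. The schedule of Theorem 4 is a continuation of every node reached by the moves that carry out $Q$, so $z\le z(v_0)$ at these nodes. Also $z\ge z(v_0)$ there, since $z$ is attained by a complete schedule below $v_0$. Hence $z(w)=z(v)$ for the only child $w$.

Every feasible schedule is a continuation of the root. The final $T$ is thus at most the optimal length, and it is the length of a feasible schedule. ∎
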